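# Is Detailed Balance Necessary in Heuristic Search?

Claude

*Autonomous unpublished manuscript*

**–Hitting-time Analysis of Small-step Black-box Search among Untrusted Heuristics**

## Abstract

A large stochastic search is often assembled from many heuristics, with a Metropolis step deciding which proposals to keep. Maciuca and Zhu showed that for one independent proposal this step never shortens the first hitting time. They asked whether search needs Markov chains and detailed balance at all. We answer this question in a worst-case model of composition.

A problem has a finite state space, a reversible proposal, and an integer energy that changes by a bounded amount per move. It is placed beside statistically independent context variables, and its proposal is mixed with arbitrary further reversible proposals. The search has unlimited memory and computing power, but sees only the total energies of the states it generates.

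We characterize the classes of problems that can be solved in every such composition, in time polynomial in its size and in the inverse mixing weight. Each problem in the class must yield in polynomial time either to blind sampling with a bounded number of moves, or to the Metropolis chain at one fixed temperature from every initial state. In this model, therefore, annealing, tempering, populations and look-ahead solve no further classes. We also show that every fixed, non-greedy acceptance rule that violates detailed balance is defeated on every problem whose goal is many moves from a fixed start. The characterization fails without the bound on energy changes.

**Keywords** Markov Chain Monte Carlo, First Hitting Time, Detailed Balance, Black-box Search, Composition of Heuristics.

## 1 Introduction

Data-driven Markov chain Monte Carlo [18] searches for a probable interpretation of an image by letting bottom-up heuristics propose moves. Maciuca and Zhu [14] analyzed its simplest component, the independence Metropolis sampler (IMS) with target $p$ and proposal $q$. One of their bounds is $E[\tau(x)]\ge 1/q(x)$. Accepting every proposal attains this value, so rejection can only delay the search.

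They therefore asked why a search should use the Metropolis rule. They pointed to two features of real systems that the IMS lacks, and left the question open.

1. Many heuristics run together. They concern different parts of the state and may conflict.
2. Moves are small, so the goal can be reached only through a sequence of decisions.

On an isolated problem the Metropolis rule is certainly not necessary. Annealing, for example, can be superpolynomially faster than every fixed temperature [19]. We show that the two features together change the answer.

Suppose that a method must keep working when its problem becomes one part of a larger search, with other variables and other reversible heuristics. Suppose also that it observes only total energies, and that these change by bounded integers. We prove that such a method can run in polynomial time only if blind sampling or fixed-temperature Metropolis already does. This holds problem by problem and against all algorithms, including those that store every state and know the problem in advance.

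The result is a worst-case statement about the surrounding heuristics. It does not say that the surroundings met in practice are hostile. It identifies which guarantees can be given for a component without inspecting the rest of the system.

Section 2 gives the model and the theorems. Section 3 reviews earlier work and the standard estimates that we use. Section 4 contains the proofs, and Section 5 lists open problems.

## 2 Overview of our results

**Definition 1** *A* search problem *of size $n\ge2$ and step bound $r\ge1$ consists of:*

- *a finite space $\Omega$ and a heuristic probability $q$ with $q(x)\ge e^{-n}$;*
- *a proposal kernel $Q$ with $q(x)Q(x,y)=q(y)Q(y,x)$;*
- *an energy $U:\Omega\to\{0,\dots,n\}$ with $|U(y)-U(x)|\le r$ whenever $Q(x,y)>0$;*
- *a start probability $q_0$ and a nonempty goal set $A\subsetneq\Omega$.*

For real $\beta$ put $p_\beta\propto qe^{-\beta U}$. The posterior is $p=p_1$, so $U$ is $\ln(q/p)$ up to a constant. The Metropolis kernel is

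$$
\mathbf K_\beta(x,y)=Q(x,y)\min\{1,e^{-\beta(U(y)-U(x))}\},\qquad y\ne x,
$$

with the remaining mass on the diagonal. The choice $Q(x,y)=q(y)$ and $\beta=1$ gives the IMS. Symmetric local moves are also reversible, as is redrawing one coordinate from a product heuristic.

Two quantities describe the problem in isolation:

- $\gamma_k$ is the probability that the $Q$-walk started from $q_0$, with no rejections, visits $A$ at one of the times $0,\dots,k$.
- $H(\beta)$ is the largest expected hitting time of $A$ under $\mathbf K_\beta$, over all initial states.

We now place the problem inside a larger one.

**Definition 2** *A* scene *around a problem adds a finite context space $Z$, with a probability $g$, an integer energy $V$ and an initial state $z_0$. Its states are pairs $s=(x,z)$, with total energy $U(x)+V(z)$. Its proposal kernel is*

$$
\mathbf Q=wQ+R .
$$

*Here $Q$ acts on $x$ alone and $w\in(0,1]$ is the* weight. *The kernel $R$ is nonnegative, has row sums $1-w$, is reversible for $q\otimes g$, and changes the total energy by at most $r$. The* size *of the scene is the least $m\ge n$ with $|V|\le m$ and $g\ge e^{-m}$.*

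The kernel $R$ stands for all the other heuristics. The posterior of the scene is a product, so the context does not alter the posterior of $x$.

**Definition 3** *A* black-box search *builds a list of states $s_1,s_2,\dots$. Each new entry is either a fresh start $(x,z_0)$ with $x\sim q_0$, or a draw from $\mathbf Q(s,\cdot)$ for an earlier entry $s$ of its choice. The search is told only the total energy of each entry. It may be randomized and may know the full description of the scene. Its* first hitting time *$\tau$ is the first $t$ at which the $x$-part of $s_t$ lies in $A$.*

This includes every acceptance rule based on energies, adaptive annealing, parallel tempering, restarts, particle methods, beam search and mutation-based evolutionary algorithms. It excludes methods that look inside a state or are told which heuristic made a move.

**Definition 4** *A class of problems is* composable *if there is a constant $c$ such that every scene around every problem in the class admits a black-box search with $E[\tau]\le(m/w)^c$.*

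The search may be tailored to the scene. Our main result says that this freedom gains nothing.

**Theorem 1** *Fix the step bound $r$. A class of problems is composable if and only if there is an integer $c\ge1$ such that each problem in the class satisfies*

$$
\gamma_c\ge n^{-c}\qquad\text{or}\qquad \min_{|\beta|\le c\ln n}H(\beta)\le n^c . \tag{1}
$$

When $q_0=q$, as in [14], we have $q(A)\le\gamma_k\le(k+1)q(A)$. The first alternative then says that the blind sampling time $1/q(A)$ is polynomial. Beyond that case, fixed-temperature Metropolis solves every composable class.

The main work is the following lower bound.

**Theorem 2** *Let $k\ge1$ be an integer and let $M\ge(10kn)^{10}$. Suppose that a problem has $\gamma_k\le M^{-k}$, and that*

$$
H(\beta)\ge M^{7rk^2}
$$

*for all multiples $\beta$ of $1/n^2$ with $|\beta|\le2k\ln M$. Then there is a scene around it, of size at most $M$ and weight $M^{-3}$, in which every black-box search satisfies*

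$$
P(\tau\le T)\le 2T^2M^{-k}\qquad\text{for all integers }T\ge1 . \tag{2}
$$

For a simple illustration, take $\Omega=\{0,1\}^n$ with $n$ divisible by 4. Let $q=q_0$ be uniform and let $Q$ flip a random bit. Put $U(x)=\min\{|x|,n+1-|x|\}$, where $|x|$ counts the ones, and let the goal be the mode $x=0$.

In isolation, descent with restarts finds the mode in $O(n\ln n)$ expected steps. However, $H(\beta)\ge e^{\Omega(n)}$ uniformly in $\beta$. For $\beta\le1$ the mode has exponentially less mass than the layer $|x|=n/4$. For $\beta\ge1$ the layer $|x|=n/2$ has exponentially less mass than the layer $|x|=3n/4$. By Theorem 1 this easy family is not composable.

Theorem 1 compares running times. Our last result shows that for a fixed acceptance rule, detailed balance itself is necessary. A *rule* is a function $\alpha:\{-r,\dots,r\}\to[0,1]$, and its chain accepts an energy change $\delta$ with probability $\alpha(\delta)$. The rule satisfies *detailed balance* if, for some real $\beta$,

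$$
\alpha(\delta)=e^{-\beta\delta}\alpha(-\delta)\quad\text{for all }\delta .
$$

It is *greedy* if it vanishes on all positive $\delta$ or on all negative $\delta$. Greedy rules are the limiting cases $\beta=\pm\infty$.

**Theorem 3** *Let $\alpha$ be a rule that is not greedy and violates detailed balance. There is a constant $C$, depending only on $\alpha$, with the following property. Take any problem with step bound $r$ that starts at a fixed state $x_0$, at distance $D\ge1$ from $A$ in the graph of $Q$. For every integer $T\ge1$ and every $w\in(0,1/2]$, there is a scene of weight $w$ and size at most $m=C(n+\ln T)$ in which the chain with rule $\alpha$ has*

$$
P(\tau\le T)\le\tfrac14+T(m^2w)^D .
$$

For $w=m^{-3}$ this is at most $1/2$ whenever $T\le m^D/4$, however easy the problem is in isolation.

## 3 Previous results on the Metropolis rule in search

### 3.1 Comparisons with other methods

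Peskun [15] showed that the Metropolis rule minimizes asymptotic variance among reversible acceptance rules with a given proposal and target. Zanella [21] uses such comparisons to design informed proposals. Ascolani, Roberts and Zanella [3] bound the cost of using Metropolis steps, including the IMS, as components of a Gibbs sampler. All these comparisons are between chains that preserve a given target.

Outside that class, other methods can do better on an isolated problem. Examples are annealing [19], populations [2] and non-reversible chains [6]. For a known landscape and a tuned schedule, threshold accepting is optimal in a broad family of acceptance rules [8].

Lower bounds such as [4, 9] concern Metropolis or annealing specifically. The no-free-lunch theorem [20] covers all algorithms, but averages over all objective functions. We know of no earlier result that compares Metropolis with all black-box searches problem by problem.

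Several of our ingredients come from elsewhere.

- The observation model is close to unary unbiased black-box search [12]. Adding extra moves adversarially resembles semirandom models [7].
- Creutz [5] used an auxiliary energy reservoir to obtain Gibbs weights. The idea that stability under composition singles out Gibbs states is familiar from complete passivity [13].
- Section 4.4 uses the classical theory of lumpable chains and Markov functions [16].
- The geometric series in (6) is the iteration of Rubio de Francia [17].
- The reset mechanism in Section 4.6 is modeled on the erasure of a register at a cost in work [10].

### 3.2 Hitting times of reversible chains

Let $\mathbf K$ be reversible for a positive probability $\pi$, and let $A$ be a nonempty proper subset of its finite state space. Put

$$
\mathcal E(f)=\frac12\sum_{x,y}\pi(x)\mathbf K(x,y)(f(x)-f(y))^2,
\qquad
\lambda=\min_{f\ne0,\ f|_A=0}\frac{\mathcal E(f)}{\pi(f^2)} .
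$$

Let $\tau_A\ge0$ be the hitting time of $A$. The next facts are standard [1, 11], and we include the short proof.

**Lemma 1**

*(i) $\max_xE_x[\tau_A]\ge1/\lambda$.*

*(ii) $E_x[\tau_A]\le\big(2+\frac12\ln\frac1{\pi(x)}\big)/\lambda$.*

*(iii) Some nonempty set $S$ disjoint from $A$ has $\sum_{x\in S}\pi(x)\mathbf K(x,S^c)\le\sqrt{2\lambda}\,\pi(S)$.*

[Proof] By Perron–Frobenius, the restriction of $\mathbf K$ to $A^c$ has norm $1-\lambda$ in $L^2(\pi)$, with a nonnegative eigenvector $f$. From the initial law proportional to $\pi f$, the time $\tau_A$ has mean $1/\lambda$. This gives (i).

The norm bound gives $P_x(\tau_A>t)\le\min\{1,\pi(x)^{-1/2}(1-\lambda)^t\}$. Summing over $t$ gives (ii).

By Cauchy–Schwarz,

$$
\frac12\sum_{x,y}\pi(x)\mathbf K(x,y)\,|f(x)^2-f(y)^2|\le\sqrt{2\lambda}\,\pi(f^2).
$$

Writing both sides as integrals over the sets $\{f^2>t\}$ shows that one of these sets satisfies (iii). □

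## 4 The first-hitting-time analysis

### 4.1 The upper bound: Metropolis works in every scene

**Proposition 1** *In every scene of size $m$ and weight $w$, the Metropolis chain with proposal $\mathbf Q$ and parameter $\beta$ has*

$$
E[\tau]\le 3(1+|\beta|)\,m\,H(\beta)/w .
$$

[Proof] The chain is reversible for the product probability $\pi\propto p_\beta\otimes(ge^{-\beta V})$, and $\pi\ge e^{-3(1+|\beta|)m}$.

Let $f$ vanish on $A\times Z$. Drop the nonnegative terms that $R$ contributes to $\mathcal E(f)$, and apply Lemma 1(i) to $\mathbf K_\beta$ for each fixed $z$. This gives $\mathcal E(f)\ge w\,\pi(f^2)/H(\beta)$. Now use Lemma 1(ii), adding one step for the start. □

### 4.2 A context that sets the temperature

In Sections 4.2–4.4 we assume the hypotheses of Theorem 2. The plan has three steps.

1. Every temperature has a trap. We build a context in which each value of the total energy corresponds to a temperature. A search that changes the total energy then only moves from one trap to another.
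2. A search could still recognize special states by looking ahead, for instance by finding an unusually easy descent. We group the states into classes of controlled mass that absorb such differences.
3. We choose $R$ so that states in the same class cannot be told apart before the search escapes.

Put

$$
B=\lceil k\ln M\rceil,\qquad J=Bn^2,\qquad \phi(u)=\Big\lceil \frac{u^2}{2n^2}\Big\rceil,\qquad I=\phi(J).
$$

A *cell* is a pair of integers $(i,j)$ with $|j|\le J$ and $\phi(j)\le i\le I$. Let $N$ be the number of cells and let $\Lambda=7nN$. Then $23\le B\le2k\ln M$ and $N\le3B^3n^4$. Since $\ln^3M\le\sqrt M$ and $(10kn)^5\le\sqrt M$, we have

$$
6\Lambda\le126B^3n^5\le M,\qquad e^{-B}\le M^{-k}. \tag{3}
$$

For $|j|\le J$ let $\beta_j=-j/n^2$.

**Proposition 2** *For each $j$ there is a nonempty set $S_j\subseteq\Omega\setminus A$ with the following property. Start the $Q$-walk from $\rho_j=p_{\beta_j}(\cdot\mid S_j)$. For $1\le\ell\le k$, it first leaves $S_j$ at step $\ell$ with probability at most $M^{-k}$.*

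[Proof] Write $\beta=\beta_j$. Since $p_\beta\ge e^{-(1+B)n}$, Lemma 1(ii) gives $\lambda\le2Bn/H(\beta)$. Hence $\sqrt{2\lambda}\le M^{-3rk^2}$. Take $S_j$ from Lemma 1(iii).

Under $\mathbf K_\beta$, the law started from $\rho_j$ stays below $p_\beta/p_\beta(S_j)$. So this chain first exits at step $\ell$ with probability at most $M^{-3rk^2}$. Entry by entry, $Q\le e^{Br}\mathbf K_\beta$. Passing to the $Q$-walk therefore multiplies the bound by at most $e^{Brk}\le M^{2rk^2}$. □

The context $Z$ consists of an initial state $*$ and all triples $(i,j,v)$, where $(i,j)$ is a cell and $v\in\{j-n,\dots,j\}$. Its energies and unnormalized weights are

$$
V(*)=0,\quad g(*)=e^{n-I},\qquad V(i,j,v)=v,\quad g(i,j,v)=\frac{e^{-i+\beta_j(v-j)}}{Y_j},
$$

where $Y_j=\sum_{x\in S_j}q(x)e^{-\beta_jU(x)}$.

We check the size. We have $|V|\le J+n$ and $|Z|\le\Lambda$, and every $\ln g(z)$ lies in $[-I-3Bn,\,3Bn]$. After normalization, $\ln(1/g)\le I+6Bn+\ln\Lambda$. By (3) the size is at most $M$.

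We keep $g$ unnormalized and write $\mu=q\otimes g$. The kernel $Q$, acting on $x$ alone, is reversible for $\mu$.

Call the total energy of a state its *level*. Call $(x,i,j,v)$ *trapped* if $x\in S_j$. A trapped state of level $u$ has $|u-j|\le n$ and

$$
\mu(x,i,j,v)=\rho_j(x)\,e^{-i+\beta_j(u-j)} . \tag{4}
$$

Since $i\ge j^2/(2n^2)$, the exponent is at most $\big((u-j)^2-u^2\big)/(2n^2)\le\frac32-\phi(u)$. Thus

$$
\mu(x,i,j,v)\le5\rho_j(x)\,e^{-\phi(u)} . \tag{5}
$$

Let $\mathcal S$ consist of the trapped states with level in $[-J,J]$, together with the states $(x,*)$ for $x\notin A$. It contains no goal state. We will keep every search inside $\mathcal S$.

### 4.3 Classes that hide the local structure

**Proposition 3** *There is a partition of $\mathcal S$ into $N$ nonempty classes, each contained in one level, with the following properties. For all classes $a,b$, writing $\mu_a=\mu(\cdot\mid a)$:*

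*(i) $Q(s,b)\le11M\Lambda\min\{1,\mu(b)/\mu(a)\}$ for every $s\in a$;*

*(ii) $\sum_s\mu_a(s)Q(s,\mathcal S^c)\le12\Lambda M^{-k}$;*

*(iii) $q_0(x)\le6\Lambda\,\mu_a(x,*)$ whenever $(x,*)\in a$.*

Reversibility alone gives (i) on average over $s\in a$. The purpose of the partition is to make it hold at every state.

[Proof] The *seed* of a cell $(i,j)$ is the set of trapped states $(x,i,j,v)$ of level $j$. It contains one state for each $x\in S_j$, and by (4) its $\mu$-mass is $e^{-i}$. For $s\in\mathcal S$ of level $u$, define

$$
f_0(s)=\begin{cases}
e^i & s\text{ in the seed of }(i,j),\\
e^{\phi(u)} & s\text{ any other trapped state},\\
\max\{e^{\phi(u)},\ q_0(x)/\mu(x,*)\} & s=(x,*).
\end{cases}
$$

In every case $e^{\phi(u)}\le f_0\le e^I$. Let $\nu_0=f_0\mu$.

*Step 1: the mass of $\nu_0$.* Within one cell each $x$ occurs with at most $n+1$ values of $v$. By (4) and (5), the $x$-marginal of $\nu_0$ on that cell is at most $6n\rho_j$. On the states $(x,*)$ we have $\phi(u)\le1$. Since $I\ge n+B+2$,

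$$
q_0(x)\le\nu_0(x,*)\le q_0(x)+e^{-B}q(x).
$$

Hence $\nu_0$ has total mass at most $6nN+2\le\Lambda$.

*Step 2: early exits.* Run the $Q$-walk from the measure $\nu_0$. Let $\varepsilon_\ell$ be the mass that first leaves $\mathcal S$ at step $\ell$. For $\ell\le k$ there are three contributions.

- The walk leaves $S_j$. By Proposition 2 and Step 1, this contributes at most $6nNM^{-k}$.
- The walk enters a trapped state of level $u$ with $|u|>J$. There $\phi(u)\ge I+B$, so by (5) these states have total $\mu$-mass at most $5nNe^{-I-B}$. Since $\nu_0\le e^I\mu$ and $\mu$ is invariant, this contributes at most $5nNe^{-B}$.
- The walk has context $*$ and enters $A$. This contributes at most $\gamma_k+e^{-B}$.

So $\varepsilon_\ell\le2\Lambda M^{-k}$ for $\ell\le k$. For all $\ell$ we have $\varepsilon_\ell\le\Lambda$.

*Step 3: smoothing.* Let $Q_{\mathcal S}$ be the restriction of $Q$ to $\mathcal S$, and put

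$$
f=\sum_{t\ge0}M^{-t}Q_{\mathcal S}^{\,t}f_0,\qquad \nu=f\mu . \tag{6}
$$

Then $f_0\le f<e^{I+1}$ and $Q_{\mathcal S}f\le Mf$. By reversibility, $\nu=\sum_tM^{-t}\nu_0Q_{\mathcal S}^{\,t}$. Therefore $\nu-\nu_0$ has mass at most $\Lambda/(M-1)\le1/2$, and

$$
\sum_s\nu(s)Q(s,\mathcal S^c)=\sum_{t\ge0}M^{-t}\varepsilon_{t+1}\le6\Lambda M^{-k}. \tag{7}
$$

*Step 4: the classes.* For each cell $(i,u)$ define the class

$$
a=\{s\in\mathcal S:\ s\text{ has level }u,\ \ e^i\le f(s)<e^{i+1}\},
$$

and call $i$ its index. These sets partition $\mathcal S$. We claim that

$$
\tfrac12\le e^i\mu(a)\le2\Lambda . \tag{8}
$$

The upper bound holds because $e^i\mu(a)\le\nu(\mathcal S)$. For the lower bound, consider the seed of $(i,u)$. Any of its states outside $a$ has $f-f_0\ge e^i$. Such states have total $\mu$-mass at most $e^{-i}/2$, by Step 3. The rest of the seed lies in $a$, which proves (8).

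Now let $a$ and $b$ have indices $i$ and $i'$. For $s\in a$, (8) gives

$$
Q(s,b)\le e^{-i'}Q_{\mathcal S}f(s)\le Me^{i+1-i'}\le4eM\Lambda\,\frac{\mu(b)}{\mu(a)} .
$$

Together with $Q(s,b)\le1$, this proves (i). Also by (8), on $a$ we have $\mu_a\le2\nu$ and $\nu\le2e\Lambda\mu_a$. The first inequality and (7) give (ii). The second and Step 1 give (iii). □

### 4.4 The lower bound for every black-box search

[Proof of Theorem 2] *Step 1: the other heuristics.* Call two classes *neighbors* if their levels differ by at most $r$. For neighbors $a,b$, possibly equal, and $s\in a$, put

$$
d(s,b)=\frac1{2N}\min\Big\{1,\frac{\mu(b)}{\mu(a)}\Big\}-wQ(s,b),\qquad w=M^{-3}.
$$

This is positive by Proposition 3(i), since $22\Lambda N<M^2$. The quantity

$$
\Phi(a,b)=\sum_{s\in a}\mu(s)\,d(s,b)
$$

is symmetric in $a$ and $b$, because $Q$ is reversible. For $s\in a$ and $s'\in b$ define

$$
R(s,s')=\frac{d(s,b)\,\mu(s')\,d(s',a)}{\Phi(a,b)},
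$$

and set all other entries to zero. Then $\mu(s)R(s,s')$ is symmetric and $R(s,b)=d(s,b)$. Each row sums to at most $1/2$. Add mass on the diagonal to make every row sum to $1-w$. This completes the scene.

*Step 2: an ideal search.* Define $\widetilde{\mathbf Q}$ on $\mathcal S$ from $\mathbf Q$ by turning every exit from $\mathcal S$ into a holding step. It is reversible for $\mu$. For $s\in a$ and a neighbor $b\ne a$,

$$
\widetilde{\mathbf Q}(s,b)=\frac1{2N}\min\Big\{1,\frac{\mu(b)}{\mu(a)}\Big\}.
$$

For non-neighbors the value is zero. Since rows sum to one, $\widetilde{\mathbf Q}(s,b)$ depends only on the class $a$ of $s$ for every $b$, including $b=a$. Call it $\Pi(a,b)$. Reversibility gives $\mu(a)\Pi(a,b)=\mu(b)\Pi(b,a)$. So for $s'\in b$,

$$
\sum_{s\in a}\mu_a(s)\widetilde{\mathbf Q}(s,s')=\frac{\mu(s')\Pi(b,a)}{\mu(a)}=\Pi(a,b)\,\mu_b(s'). \tag{9}
$$

Fix a black-box search and condition on its internal randomness. Its *ideal run* uses $\widetilde{\mathbf Q}$ and conditions each fresh start on $x\notin A$. The real and ideal runs can be coupled until the real run first produces an entry outside $\mathcal S$. This happens no later than $\tau$.

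*Step 3: what the search can learn.* Consider the ideal run. Let $\eta(a)$ be the probability that a fresh start lies in class $a$. Since $q_0(A)\le1/2$, Proposition 3(iii) shows that a fresh start conditioned on class $a$ has law at most $(12\Lambda/\eta(a))\,\mu_a$.

Let $L_t$ be the sum of the factors $12\Lambda/\eta(a)$ over the fresh starts among the first $t$ entries. For each fresh start, $1/\eta(a)$ has conditional mean at most $N$. Hence

$$
E[L_t]\le12\Lambda Nt. \tag{10}
$$

We claim that, given the classes of the first $t$ entries, each of these entries has law at most $L_t\mu_a$, where $a$ is its class.

We argue by induction. The classes determine all the observed energies, and hence the next request of the search. Given those classes, the class of the new entry is independent of the earlier states: its law is $\eta$ or $\Pi(a,\cdot)$. Revealing it therefore leaves the conditional laws of the earlier entries unchanged. If the new entry is a fresh start, the claim holds by the definition of $L_t$. If it is proposed from an earlier entry, the claim follows from (9).

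*Step 4: the probability of escape.* A real fresh start lies outside $\mathcal S$ with probability at most $M^{-k}$. A real proposal from $s\in\mathcal S$ leaves $\mathcal S$ with probability $wQ(s,\mathcal S^c)$. Using the coupling, Step 3, Proposition 3(ii) and (10), we get

$$
P(\tau\le T)\le TM^{-k}+T\cdot w\cdot12\Lambda NT\cdot12\Lambda M^{-k}.
$$

By (3), $144\Lambda^2N\le M^3=1/w$. This proves (2). □

Two further points show that the bound does not depend on incidental features of the model.

First, the context may be taken uniform. All the estimates above survive if each $g(z)$ is increased by at most ten percent. We may therefore make the weights proportional to integers and split each context state into that many copies. The size remains at most $M$. If $q$ is uniform, the scene then has a symmetric proposal, and the search sees the entire log posterior up to a constant.

Second, one can allow tests of equality between entries, as in tabu search, in a slightly wider model. Attach to each state an energy-free tag, uniform on a set of size at least $M^k$ and redrawn at every step. Proposition 1 is unaffected. The first $T$ entries are distinct except with probability at most $T^2M^{-k}$, which is all that must be added to (2).

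### 4.5 Obtaining the characterization

[Proof of Theorem 1] Assume (1). In the first case, repeat a fresh start followed by $c$ proposals with no rejection. Each trial succeeds with probability at least $w^cn^{-c}$. In the second case, apply Proposition 1. Both times are polynomial in $m/w$.

Conversely, suppose that the class is composable with an integer exponent $c\ge1$. For a given problem take $k=8c+2$ and $M=(10kn)^{10}$. If the hypotheses of Theorem 2 held, every search in its scene would have

$$
E[\tau]\ge M^{k/2}/4>M^{4c}\ge(m/w)^c .
$$

So they fail. Either $\gamma_k>M^{-k}$, or $H(\beta)<M^{7rk^2}$ for some $|\beta|\le2k\ln M$. This is (1) with a larger constant. □

The value of $\beta$ found here is a multiple of $1/n^2$. It need not be known, since one can interleave polynomially many independent chains, one for each candidate value.

**Proposition 4** *Without a fixed step bound, there is a composable class that violates (1).*

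[Proof] Take states $0,\dots,n$ and two more states $y,y'$, with $n\ge3$. The start is $n$ and the goal is $\{0\}$. Put $U(i)=i$, $U(y)=n$ and $U(y')=0$. Give $i$ the heuristic weight $2^i$, and give $y,y'$ weight 1. Let $Q(i,i+1)=1/4$ and $Q(i+1,i)=1/8$. Along the path $0,y,y'$ let each move have probability $1/4$ in both directions. The remaining probability is holding.

We have $\gamma_k=0$ for $k<n$. For $\beta\ge1/2$, leaving $y'$ takes at least $e^{n/2}$ expected steps. For $\beta\le1/2$, the indicator of $\{1,\dots,n\}$ gives $\lambda\le p_\beta(0)/p_\beta(n)\le1.2^{-n}$. So (1) fails.

In any scene, make two proposals in a row and apply the Metropolis test with $\beta=1$ to the end point. The kernel $\mathbf Q^2$ is $w^2Q^2$ plus a nonnegative reversible kernel. Under $Q^2$, both $y$ and $y'$ move directly to $0$ with probability at least $1/16$. Also $Q^2\ge Q/2$, and $\mathbf K_1$ has a constant downward drift on $\{1,\dots,n\}$. Thus the Metropolis chain for $Q^2$ has $\lambda=\Omega(1/n)$. The proof of Proposition 1 does not use the step bound, and gives $E[\tau]=O(mn/w^2)$. □

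### 4.6 Rules that violate detailed balance

A violation of detailed balance drives the chain around a cycle of energy changes. The other heuristics can use this drive to return $x$ to its start again and again.

[Proof of Theorem 3] All constants in this proof depend only on $\alpha$.

*Step 1: a driven cycle.* Let $\mathcal A=\{\delta\ne0:\alpha(\delta)>0\}$. It has elements of both signs, so sums of its elements form a subgroup $\Gamma$ of $\mathbb Z$. Each $u\in\Gamma$ is a sum of $O(|u|)$ elements of $\mathcal A$.

For $\delta\in\mathcal A$ put $\kappa(\delta)=\alpha(-\delta)/\alpha(\delta)$. Call a sequence in $\mathcal A$ with sum zero a *cycle*. There is a cycle on which the product of $\kappa$ is less than 1. If some $\kappa(\delta)=0$, take any cycle through $\delta$. Otherwise $\mathcal A$ is symmetric, and the failure of detailed balance gives positive $\delta,\delta'\in\mathcal A$ with $\kappa(\delta)^{\delta'}<\kappa(\delta')^{\delta}$. Take $\delta'$ steps of $\delta$ and $\delta$ steps of $-\delta'$.

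Replace any zero values of $\kappa$ by a positive constant small enough to keep this product below 1. Fix $\delta_0\in\mathcal A$ and put $\theta=\frac14\min\{1,\min\kappa\}$.

*Step 2: the scene.* For each $u\in\Gamma$ with $|u|\le n$, choose $\delta_1,\dots,\delta_{L-1}\in\mathcal A$ with

$$
\sum_{i=1}^{L-1}\delta_i=-u-\delta_0,\qquad\prod_{i=1}^{L-1}\kappa(\delta_i)\le\frac{e^{-n}}{3nT}.
$$

Here $O(n)$ terms fix the sum, and $O(n+\ln T)$ copies of the cycle then fix the product. So $L=O(n+\ln T)$.

The context contains one *track* $(u,1),\dots,(u,L)$ for each such $u$. The end of each track has $V=0$ and $g=1$, and along the track

$$
V(u,i+1)=V(u,i)+\delta_i,\qquad g(u,i+1)=\kappa(\delta_i)\,g(u,i).
$$

Let $z_0$ be the end of a track. After normalization the size is $O(n+\ln T)$.

The kernel $R$ proposes the next position on the track with probability $\theta$, leaving $x$ unchanged. At the end of a track, if $u=U(x)-U(x_0)\in\Gamma$, it proposes the *reset* to $(x_0,(u,1))$ with probability $\theta$. This move changes the total energy by $\delta_0$. Reverse moves have the probabilities required by reversibility. These moves have total probability at most $1/2$ in each row, and we fill the diagonal as before.

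There are at most $3n$ tracks. So the reverse of a reset is proposed with probability at most

$$
\frac{3n\theta}{q(x_0)\,g(u,1)}\le\frac1{4T}
$$

per step. We suppress these proposals, at a cost of $1/4$ in probability.

*Step 3: resets are frequent.* The chain always has $U(x)-U(x_0)\in\Gamma$. Its position on a track is a birth-and-death chain, with the reset as its last forward move.

Let $F_i$ be the probability of an accepted forward move from position $i$. These probabilities are bounded below by a positive constant. By the choice of $\kappa$, the accepted backward probability from $i$ is at most $F_{i-1}$. The mean time $t_i$ to advance from $i$ therefore satisfies $F_it_i\le1+F_{i-1}t_{i-1}$, with $F_1t_1=1$. Hence $F_it_i\le i$.

The mean time to the next reset is thus $O(L^2)$ from every reachable state. This is at most $m^2$ if $C$ is large. Each step uses the component $wQ$ of the proposal with probability $w$. So such a step occurs before the next reset with probability at most $m^2w$.

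To reach $A$, the chain needs $D$ such steps after the start or after a reset, with no reset in between. The strong Markov property and a union bound over at most $T$ attempts give the term $T(m^2w)^D$. □

## 5 Future work

Within our model, the two features named in [14] do account for the Metropolis rule. When moves are small and the other heuristics cannot be trusted, a bottleneck at every temperature obstructs every black-box search, unless blind sampling already succeeds. Three problems remain.

1. **Large moves.** Proposition 4 shows that composite proposals can help when energy changes are unbounded. A characterization for such moves, including Swendsen–Wang cuts, is open.
2. **Sharper dependence on the weight.** Theorem 2 uses an inverse-polynomial weight and loses a large exponent. We do not know the correct comparison when the original heuristic supplies a constant fraction of the proposals.
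3. **Structured scenes.** Our hard scene is built from the traps of the problem and need not have a short description. It would be useful to know which restrictions on the other heuristics, such as locality in the image, allow annealing or populations to keep their advantage.

## References

[1] D. Aldous and J. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[2] D. Aldous and U. Vazirani, "'Go with the winners' algorithms", *Proc. of FOCS*, 1994.

[3] F. Ascolani, G.O. Roberts and G. Zanella, "Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models", arXiv:2403.09416, 2024.

[4] Z. Chen, D. Mikulincer, D. Reichman and A.S. Wein, "Time lower bounds for the Metropolis process and simulated annealing", arXiv preprint, 2023.

[5] M. Creutz, "Microcanonical Monte Carlo simulation", *Physical Review Letters*, 50, 1983.

[6] P. Diaconis, S. Holmes and R.M. Neal, "Analysis of a nonreversible Markov chain sampler", *Annals of Applied Probability*, 10, 2000.

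[7] U. Feige and J. Kilian, "Heuristics for semirandom graph problems", *Journal of Computer and System Sciences*, 63, 2001.

[8] A. Franz, K.H. Hoffmann and P. Salamon, "Best possible strategy for finding ground states", *Physical Review Letters*, 86, 2001.

[9] M. Jerrum, "Large cliques elude the Metropolis process", *Random Structures and Algorithms*, 3, 1992.

[10] R. Landauer, "Irreversibility and heat generation in the computing process", *IBM Journal of Research and Development*, 5, 1961.

[11] G.F. Lawler and A.D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality", *Transactions of the AMS*, 309, 1988.

[12] P.K. Lehre and C. Witt, "Black-box search by unbiased variation", *Algorithmica*, 64, 2012.

[13] A. Lenard, "Thermodynamical proof of the Gibbs formula for elementary quantum systems", *Journal of Statistical Physics*, 19, 1978.

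[14] R. Maciuca and S.-C. Zhu, "How heuristics expedite Markov chain search? Hitting-time analysis of the independence Metropolis sampler", 2003. See also "First hitting time analysis of the independence Metropolis sampler", *Journal of Theoretical Probability*, 19, 2006.

[15] P.H. Peskun, "Optimum Monte-Carlo sampling using Markov chains", *Biometrika*, 60, 1973.

[16] L.C.G. Rogers and J.W. Pitman, "Markov functions", *Annals of Probability*, 9, 1981.

[17] J.L. Rubio de Francia, "Factorization theory and $A_p$ weights", *American Journal of Mathematics*, 106, 1984.

[18] Z. Tu and S.-C. Zhu, "Image segmentation by data-driven Markov chain Monte Carlo", *IEEE Trans. PAMI*, 24, 2002.

[19] I. Wegener, "Simulated annealing beats Metropolis in combinatorial optimization", *Proc. of ICALP*, 2005.

[20] D.H. Wolpert and W.G. Macready, "No free lunch theorems for optimization", *IEEE Trans. Evolutionary Computation*, 1, 1997.

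[21] G. Zanella, "Informed proposals for local MCMC in discrete spaces", arXiv:1711.07424, 2017.
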